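# A Short Proof of the Winning Probability Bounds in Mafia Games without Detectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the mafia game without detectives under the randomized strategy, with $n$ civilians, $m\le n$ mafia members and $N=n+m$ players. Yao stated that, for $m\le k$ and $N\le R$, the mafia's winning probability lies between $\sqrt{2k-2}/k$ and $R^{1/100}$ times $m/\sqrt N$. We obtain a lower and an upper bound from one observation: the players can be numbered so that the mafia wins exactly when the last survivor is among the first $m$, and a smaller number is at least as likely to survive as a larger one. The lower bound is exactly Yao's. His upper bound is false as printed, for example when $3\le R\le 10^6$. Ours has the best possible absolute constant $\sqrt{\pi/2}$, and its finer form implies the printed bound for every $R$ for which that bound is true. We also prove Yao's theorem on a generalized recursion, with explicit coefficients.

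## 1. Introduction

In the game of Mafia, a small group whose members know one another hides among civilians who know only their own roles. Each day all the players vote to remove one player, and each night the mafia removes one civilian. Braverman, Etesami and Mossel [1] showed that, without detectives, optimal play makes the day's victim uniformly random, and that the game is balanced when the mafia size is of the order of the square root of the population.

Yao [2] gave this law an explicit, non-asymptotic form. His argument uses a double induction for each of two bounds. The upper bound also needs an auxiliary inequality proved by calculus, and a computer check of all games with at most 100 players.

This paper replaces that argument with the exchange of two neighbouring players. The winning probability turns out to be the sum of the first $m$ terms of a nonincreasing sequence. Such a sum is at most $m$ times its first term, which gives the upper bound. It is at least $m$ times its last term, which leads to the lower bound. The only outside result used is Wallis's product, which identifies the constant.

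Section 2 recalls the earlier results and shows why the upper bound needs a correction. Section 3 contains the whole proof of the main theorem. Section 4 treats the generalized recursion. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Earlier Works and a Deficiency

Let $W(n,m)$ be the probability that the mafia wins under the randomized strategy when a day begins with $n$ civilians and $m$ mafia members. Throughout, $N=n+m$. As in [2], the terminal values are $W(n,0)=0$ for $n>0$, $W(n,m)=1$ for $n<m$, and $W(1,1)=1/2$. In all other positions a full day and night are played, so that

$$W(n,m)=\frac nN\,W(n-2,m)+\frac mN\,W(n-1,m-1).$$

The main theorem of [2] is the following statement.

**Conclusion 1** ([2, Theorem 2], as printed). If $n\ge m$, $m\le k$ and $N\le R$, then

$$\frac{\sqrt{2k-2}}{k}\,\frac m{\sqrt N}\ \le\ W(n,m)\ \le\ R^{1/100}\,\frac m{\sqrt N}. \tag{1}$$

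**Claim 1.** The upper bound in (1) is false for every $R$ with $3\le R\le10^6$.

**Proof.** We have $W(2,1)=\frac23W(0,1)+\frac13W(1,0)=\frac23$. The bound therefore requires $R^{1/100}\ge 2/\sqrt3$, that is, $R\ge(4/3)^{50}>10^6$. □

So the computer check reported in [2] is mistaken. The most that can be proved is the lower bound in full, together with the upper bound for those $R$ for which it holds. Section 3 does both.

Two other approaches precede ours. The asymptotic theorem of [1] is proved with a martingale and a submartingale, the latter verified by computer algebra. Migdał [3] uses generating functions to write $W$ as an alternating sum. From it he derives $W(n,m)\sim m\,W(N-1,1)$ for fixed $m$, rather than bounds valid for all $m$.

Our argument owes two things to [3]. One is the product formula for a single mafia member and its evaluation by Wallis's product. The other is the device of killing civilians in a fixed order, which is used there to show that $W$ increases when a civilian joins the mafia. We use one order for all values of $m$ at once, and add the exchange argument of Lemma 1. The elementary estimate $1-1/N\ge\sqrt{1-2/N}$ also appears in [2].

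## 3. Bounds of Winning Probability

Number the players $1,\dots,N$ and let days and nights alternate, starting with a day.

- Each day, remove a uniformly random living player.
- Each night, remove the living player with the largest number.

Continue until one player is left, and call that player's number $X_N$. This process does not involve $m$. Nevertheless,

$$W(n,m)=P(X_N\le m). \tag{2}$$

To see this, give the mafia the numbers $1,\dots,m$. The night victim is then a civilian whenever a civilian is alive, so the process follows the game up to a terminal position. If no mafia member remains there, the survivor is a civilian. If $n'$ civilians and $m'>n'$ mafia members remain, the mafia loses at most $n'$ members before the last civilian is gone, so the survivor is a mafia member. If one of each remains, each survives with probability $1/2$. These are the three terminal values of $W$.

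**Lemma 1.** $P(X_N=1)\ge P(X_N=2)\ge\dots\ge P(X_N=N)$. Hence, for $1\le m\le N$,

$$m\,P(X_N=m)\ \le\ P(X_N\le m)\ \le\ m\,P(X_N=1). \tag{3}$$

**Proof.** All possible orders of removal have the same probability $\frac1N\cdot\frac1{N-2}\cdots$. In an order with survivor $i+1$, every night victim has a number larger than $i+1$. Exchanging the names $i$ and $i+1$ therefore respects the night rule, and it gives a possible order with survivor $i$. This map is injective. □

Player 1 is never a night victim, so

$$p_N:=P(X_N=1)=\Big(1-\frac1N\Big)\Big(1-\frac1{N-2}\Big)\cdots,$$

where the last factor is $\frac12$ for even $N$ and $\frac23$ for odd $N\ge3$.

**Theorem 1.** In the mafia game without detectives under the randomized strategy, let $n\ge m\ge1$ and $k\ge m$. Then

$$\frac{\sqrt{2k-2}}{k}\,\frac m{\sqrt N}\ \le\ W(n,m)\ \le\ m\,p_N\ \le\ \sqrt{\frac\pi2}\,\frac m{\sqrt N}. \tag{4}$$

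**Proof.** *Upper bounds.* By (2) and the right half of (3), $W(n,m)\le mp_N$. Wallis's product states that

$$A_s=\prod_{i=1}^s\frac{(2i)^2}{(2i-1)(2i+1)}$$

increases from $A_0=1$ to the limit $\pi/2$. Since $p_{2s+1}/p_{2s}=A_s$ and $p_{2s+1}\,p_{2s}=1/(2s+1)$, we have

$$(2s+1)\,p_{2s+1}^2=A_s<\frac\pi2,\qquad (2s+1)\,p_{2s}^2=\frac1{A_s}\le1. \tag{5}$$

This gives the last inequality in (4).

*Lower bound.* Fix $m$, write $F_N=P(X_N\le m)$, and let $N\ge m+2$. After one day and night, renumber the living players in order. The mafia now holds the first $m$ numbers or, with probability $m/N$, only the first $m-1$. By the left half of (3),

$$F_N=F_{N-2}-\frac mN\,P(X_{N-2}=m)\ \ge\ \Big(1-\frac1N\Big)F_{N-2}\ \ge\ \sqrt{\frac{N-2}N}\;F_{N-2}.$$

Thus $\sqrt N\,F_N$ does not increase when $N$ is lowered by 2.

Put $c_k=\sqrt{2k-2}/k$. Since $c_k^2=\frac2k(1-\frac1k)$, this quantity is largest at $k=2$ and decreases afterwards. If $m\ge2$, lower $N$ to $2m-1$ or $2m-2$, where the mafia has a majority and wins surely. This gives

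$$\sqrt N\,W(n,m)\ge\sqrt{2m-2}=c_m\,m\ge c_k\,m.$$

If $m=1$, lower $N$ to 1 or 2. As $F_1=1$ and $F_2=\frac12$, we get $\sqrt N\,W(n,1)\ge1/\sqrt2=c_2\ge c_k$. □

Theorem 1 settles Conclusion 1, the case $m=0$ being trivial. The two lower bounds are identical. The inequality $W(n,m)\le mp_N$ is an equality at $m=1$. So, for given $N$ and $R$, the upper bound in (1) holds for all admissible $m$ **if and only if**

$$\sqrt N\,p_N\le R^{1/100}.$$

By (5), this condition holds for every even $N\le R$. It holds for every $N$ once $R\ge(\pi/2)^{50}\approx6.4\times10^9$. Taking $m=1$ and odd $N\to\infty$ in (5) shows that no smaller absolute constant can replace $\sqrt{\pi/2}$.

## 4. Generalization to a Wider Recursion

Braverman, Etesami and Mossel [1] conjectured that the exponent $1/2$ becomes $\alpha=d/r$ when $d$ of every $r$ rounds are days. Yao models this, for integers $r>d\ge1$, by the recursion

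$$W(n,m)=\frac nN\,W(n-r,m)+\frac mN\,W(n-r+d,\,m-d)\qquad(n\ge m\ge1). \tag{6}$$

His Theorem 3, whose proof is only sketched, states that for $m\le C_1$ and $N\le C_2$ the value $W(n,m)$ lies between $f(C_1)$ and $g(C_2)$ times $m/N^\alpha$, for unspecified finite $f$ and $g$.

We prove an explicit version, which is not needed for Theorem 1. The upper bound follows Yao's inductive scheme, but shifting $N$ to $N+r$ removes the loss in the exponent. The shape of the lower bound is suggested by the continuous-time approximation in [3, Eq. (22)].

**Theorem 2.** Let $W:\mathbb Z^2\to[0,1]$ satisfy (6), with $W(n,0)=0$ for $n>0$, and $W(n,m)=1$ whenever $m\ge1$ and $n<m$. Let $m\ge0$, $N\ge1$ and $x=m/N^\alpha$. Then

$$W(n,m)\ge1-e^{-x/(rd)}.$$

If $d$ divides $m$, then also $W(n,m)\le2rx$.

**Proof.** Bernoulli's inequality $(1+t)^\alpha\le1+\alpha t$, applied at $t=\pm r/N$, gives

$$\Big(1-\frac rN\Big)^{\alpha}\le1-\frac dN\le\Big(1+\frac rN\Big)^{-\alpha}\qquad(N>r). \tag{7}$$

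*Upper bound.* We show by induction on $N\ge1$ that $W(n,m)\le2rm/(N+r)^\alpha$ for all multiples $m\ge0$ of $d$. This is clear for $m=0$. If $m\ge1$ and either $N\le r$ or $n<m$, then $N+r\le2rm$, so the bound is at least 1. Otherwise (6) and (7) give

$$W(n,m)\le\frac{2r}{N^\alpha}\cdot\frac{nm+m(m-d)}N=\frac{2rm}{N^\alpha}\Big(1-\frac dN\Big)\le\frac{2rm}{(N+r)^\alpha}.$$

*Lower bound.* Put $a=\lceil m/d\rceil$ and $\varepsilon_N=1/(rN^\alpha)$. Since $a\varepsilon_N\ge x/(rd)$, it suffices to show, by induction on $N\ge1$, that

$$1-W(n,m)\le(1-\varepsilon_N)^a\qquad\text{for all }m>-d.$$

This is clear if $a=0$, and also if $m\ge1$ and $n<m$. So let $n\ge m\ge1$. If $N\le r$, then (6) gives $W(n,m)\ge n/N\ge\frac12$, while $(1-\varepsilon_N)^a\ge1-m/r\ge\frac12$. If $N>r$, write $\varepsilon=\varepsilon_{N-r}$ and $q=1-\varepsilon$. Then

$$1-W(n,m)\le\frac nN\,q^a+\frac mN\,q^{a-1}=q^a+\frac{m\varepsilon}N\,q^{a-1}\le\Big(q+\frac{d\varepsilon}N\Big)^a\le(1-\varepsilon_N)^a.$$

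The second inequality uses $m\le ad$ and the binomial theorem. The last uses $(1-d/N)\,\varepsilon\ge\varepsilon_N$, which is the left half of (7). □

Yao's Theorem 3 follows. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, and $x\le m\le C_1$, we may take $f(C_1)=1/(rd+C_1)$. When $d$ divides $m$, we may take the constant $g=2r$. For unrestricted $m$, the finite value $g(C_2)=C_2^\alpha$ works simply because $W\le1$.

For $d\ge2$, no constant $g$ works for all $m$. Indeed, for $m=1$ and $N>r$, recursion (6) gives

$$W(n,1)\ge(1-1/N)\,W(n-r,1)\ge(1-r/N)^{1/r}\,W(n-r,1).$$

Iterating down to $N\le r$ yields $W(n,1)\ge\frac12N^{-1/r}$, which is not $O(N^{-d/r})$.

## 5. Further Discussions and Open Problems

The original game is the case $r=2$, $d=1$ of (6), with $W(-1,1)=1$ and $W(0,0)=0$. Theorems 1 and 2 therefore combine to give, for $n\ge m\ge1$,

$$1-e^{-x/2}\ \le\ W(n,m)\ \le\ \sqrt{\pi/2}\;x,\qquad x=m/\sqrt N.$$

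So $W\to0$ as $x\to0$ and $W\to1$ as $x\to\infty$, uniformly in the number of players. The bounds (1) do not give this, because their coefficients deteriorate as $k$ and $R$ grow.

For $d\ge2$, recursion (6) removes either $d$ mafia members or none, so it differs from the game with $d$ separate votes. Theorem 2, like Yao's Theorem 3, is a statement about the recursion, and we make no claim here about the conjecture for that game. Huang and Xiao [4] report a working paper, which we have not seen, that proves the conjectured exponent under a weak-majority stopping rule.

The proof of Lemma 1 works unchanged for any fixed schedule of days and nights. It does need the day's victim to be uniformly random. We do not know whether a similar exchange argument applies when there are detectives.

## 6. Conclusion

Without detectives and under the randomized strategy, the mafia's winning probability is the distribution function of the last survivor's number. Exchanging two neighbours shows that the probabilities of this distribution are nonincreasing. This one fact yields both Yao's lower bound and the sharp, corrected form of his upper bound, with no double induction, calculus lemma or computer check.
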